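# Identifying Weak Supervision Label Models on Every Dependency Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision estimates the accuracies of correlated labeling sources without seeing any true labels. We determine which dependency graphs make this possible, for generic parameters. Two kinds of graph fail already with two classes: those in which one source is adjacent to all the others, and those made of two disjoint cliques. We prove that every other graph is identifiable until the number of classes reaches a universal constant fraction of the parameter-counting bound. The constant depends neither on the graph nor on the number of sources or their output sets. If each source has at least three outputs, and at least as many outputs as there are classes, then the two obstructions give an exact characterization. In both results, the dependency graph and the number of classes need not be known: the true model is the unique explanation of the data with the fewest parameters. We also settle a question of Alexandr, Coons and Sturma on mixtures of non-decomposable graphical models.

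## 1 Introduction

Training labels are often produced by heuristics, knowledge bases and existing classifiers. A *label model* combines these sources by treating the true label as a hidden class. This works only if the joint distribution of the source outputs determines how each source behaves on each class.

The difficulty is that sources share code and data, so their errors are dependent. Ratner et al. [1] ask which dependency graphs give a unique solution. They also introduce the multi-task setting, where the hidden class is a vector of task labels and can take far more values than any one source emits. Their check applies after the graph is triangulated and the error rates are tied across classes. It looks for an odd cycle in each component of an inverse dependency graph, and it needs one sign per component. For untied error rates, their matrix completion step leaves an orthogonal transformation undetermined.

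We answer the question for the untied model on arbitrary graphs. Call a graph *admissible* if its complement has no isolated vertex and is not complete bipartite. Inadmissible graphs are never identifiable. For admissible graphs we prove two results.

First, every admissible graph is identifiable with $r$ classes if each source has at least $\max(r,3)$ outputs (Theorem 1). This includes all problems whose sources can vote for any class or abstain. In particular, three conditionally independent views are not needed. It is enough that the sources be grouped into two or more pairs, each pair being independent given the class and all the other sources.

Second, let the output sets be arbitrary. Write $N$ for the number of joint outputs and $D$ for the number of parameters per class. Identifiability is impossible for $r>N/D$. We show that it holds on every admissible graph for $r\le\gamma N/D$, where $\gamma>0$ is a universal constant (Theorem 2).

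## 2 Related Work

*Weak Supervision:* Label models go back to Dawid and Skene [2]. Moment methods for dependent sources use inverse covariance structure [1, 3] or conditionally independent triples [4]. They provide sufficient conditions for recovery, together with efficient algorithms.

*Latent Class Models:* Allman, Matias and Rhodes [5] obtain generic identifiability from three independent blocks, using Kruskal's theorem [6]. Paths can be handled by simultaneous diagonalization [7], and several small networks are treated in [8]. Other work assumes an isolated vertex [9], bounded degree [10], or block structure [11]. For two classes, Stanghellini and Vantaggi [12] characterize the graphs whose Jacobian has full rank everywhere, and they single out two disjoint cliques as an obstruction to generic local identifiability. Our results cover any number of classes and give global uniqueness.

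*Secant Varieties:* The closest work is by Alexandr, Coons and Sturma [13]. They prove that two-class mixtures have the expected dimension on decomposable graphs other than clique stars. They leave open non-decomposable graphs and more than two classes. Codes and tropical degenerations give sufficient conditions for the expected dimension [14, 15, 16]. The symmetry method of [17] gives bounds of the form $r\le N/D-D$. These are strong for sparse graphs, but they are vacuous when $D^2\ge N$, as happens when output sets are equal and half the sources form a clique. Theorem 2 has no such restriction.

*Techniques:* Our uniqueness criterion adapts the contact locus method of Chiantini and Ottaviani [18]; see also [19]. We split along one variable at a time, as Abo, Ottaviani and Peterson do for tensors [20]. We balance the splits by the volume argument from coding with feedback and liar games [21, 22]. Lemma 5 uses an elementary width-two case of DNF sparsification [23]. All the versions we need are proved below.

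## 3 Weak Supervision with Dependent Sources

A user describes the dependencies by a graph, joining two sources when their errors may interact. The following example shows why it matters to analyze this graph as given.

**Example 1.** A developer combines each of two dictionaries with each of two parsers, obtaining four sources that vote for a class or abstain. She joins the sources that share a component, which gives a four-cycle. No three sources are pairwise non-adjacent. Triangulating the cycle makes two sources adjacent to all the others, and the resulting untied model is not identifiable. The four-cycle itself is admissible, so by Theorem 1 it is identifiable for every number of classes.

Multi-task problems raise a further issue. With $t$ binary tasks there can be $2^t$ classes, while a *unipolar* source has only two outputs: it fires or it abstains. Theorem 2 addresses this regime.

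## 4 Identifying the Label Model

We first set up the model and give the exact check. We then consider large numbers of classes, and close with two consequences. The theorems are proved in the Appendix.

### 4.1 An Exact Identifiability Check

**Problem Setup.** The hidden class $Y$ takes $r\ge2$ values. Source $i\in V=\{1,\dots,m\}$ emits $\lambda_i$, which takes $k_i\ge2$ values, counting abstention if it is allowed. Put $N=\prod_i k_i$.

Let $G$ be a graph on $V$, and let $G_{\rm inv}$ be its complement. We assume that all joint probabilities are positive, and that non-adjacent sources are independent given $Y$ and the remaining sources.

Let $L=L(G)$ be the span of the functions of $x=(x_1,\dots,x_m)$ that depend only on the coordinates in some clique of $G$. Its dimension is
$$D=D(G)=\sum_{C\text{ a clique}}\ \prod_{i\in C}(k_i-1),$$
where the empty clique is included. By the Hammersley–Clifford theorem, our assumption says that
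$$P_y(x):=\Pr(Y=y,\lambda=x)\quad\text{satisfies}\quad\log P_y\in L .$$
We observe $\sum_yP_y$ and want the tuple $P=(P_1,\dots,P_r)$. This tuple determines the class balance, all accuracies and correlations, and $\Pr(Y\mid\lambda)$. All our statements are invariant under a common rescaling, so we drop the normalization. "Almost every" refers to Lebesgue measure on $(\log P_y)_y\in L^r$.

An *explanation* of the observed law is a decomposition $\sum_jQ_j$ into any number of positive functions, together with graphs $G_j$ such that $\log Q_j\in L(G_j)$. Its *size* is $\sum_jD(G_j)$. We use three increasingly strong notions. The model is:

- *locally identifiable* if, for almost every $P$, only finitely many tuples in the model have the same sum;
- *identifiable* if, for almost every $P$, the only such tuples are the permutations of $P$;
- *strongly identifiable* if, for almost every $P$, every explanation of size at most $rD$ is a permutation of $P$ with all $G_j=G$.

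**Two Obstructions.** A source is *universal* if it is adjacent to all the others. Thus $G$ is admissible exactly when it has no universal source and is not a disjoint union of two cliques.

**Proposition 1.** *If $G$ is not admissible, or if $r>N/D$, the model is not identifiable. If $G$ is a disjoint union of two cliques, or if $r>N/D$, it is not even locally identifiable.*

*Proof:* If $v$ is universal, then $L$ is closed under multiplication by functions of $x_v$. Exchanging $P_1$ and $P_2$ on a single value of $x_v$ therefore gives another tuple with the same sum. For almost every $P$, it is not a permutation of $P$.

If $G$ consists of two cliques, write $P_y=F_yH_y$ with one factor for each clique. For small $\epsilon$, the identity
$$F_1H_1+F_2H_2=(F_1+\epsilon F_2)H_1+F_2(H_2-\epsilon H_1)$$
gives a continuum of tuples. If $rD>N$, the constant rank theorem gives a continuum through almost every $P$. $\square$

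**Checking for Identifiability.** When the sources have enough outputs, these are the only obstructions.

**Theorem 1.** *Let $r\ge 2$.*

*(a) Suppose that $k_i\ge\max(r,3)$ for all $i$. Then the model is identifiable if and only if $G$ is admissible, and in that case it is strongly identifiable.*

*(b) Suppose that $k_i\ge r$ for all $i$ and that no source is universal. Then the model is locally identifiable if and only if $G$ is admissible and is not a four-cycle of binary sources.*

Admissibility can be tested in time $O(m^2)$.

### 4.2 Theoretical Analysis: Scaling with the Number of Classes

Our main result places no condition on the output sets.

**Theorem 2.** *There is a universal constant $\gamma>0$ with the following property. For every admissible graph $G$, all output sizes $k_i\ge2$, and every $r$ with*
$$2\le r\le\gamma\,\frac{N}{D(G)},$$
*the model is strongly identifiable.*

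Together with Proposition 1, this is a dichotomy. Either a graph fails for every $r\ge2$ because of one of the two obstructions, or parameter counting is correct up to a universal factor.

**Interpreting the Bound.** Include each source $i$ in a random set $X$ independently, with probability $1-1/k_i$. The formula for $D$ gives
$$\frac DN=\Pr(X\text{ contains no edge of }G_{\rm inv}).\tag{1}$$
If $G_{\rm inv}$ has $\nu$ disjoint edges, then $N/D\ge(4/3)^\nu$. So on an admissible graph, $O(t)$ disjoint non-adjacent pairs of unipolar sources suffice for $t$ binary tasks, however dense the rest of the graph is. For a fixed admissible graph with clique number $\omega$ and all $k_i=k$, the largest identifiable number of classes is $\Theta(k^{m-\omega})$ as $k\to\infty$.

The proof gives $\gamma=2^{-307}$, which we have not tried to optimize. Some constant loss is unavoidable, even when $N/D$ is large. Consider a four-cycle whose two non-adjacent pairs have output sizes $(k,k)$ and $(2,2)$. Here $D=3(2k-1)$ and $N/D\sim2k/3$. The observed table consists of four $k\times k$ matrices of rank at most $r$. For $r\le k$, identifiability therefore requires $rD\le4r(2k-r)$, that is, $r\le(2k+3)/4$. Hence $\gamma\le3/4$.

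**Our Approach.** We first solve a few graphs with at most six vertices. From these we build a *core* of bounded size that separates any 1027 classes. We then process the other sources one at a time. Each step splits the linearized problem into smaller ones, and we balance the classes among them. For a suitable order of the sources, the rounding errors have a bounded sum. At the end, each subproblem involves at most 1027 classes, and the core separates them.

### 4.3 Extensions: Mixture Dimensions & Finite Samples

*Mixture Dimensions.* A *clique star* is a graph that becomes a disjoint union of cliques when its universal vertices are removed. The following answers the question of [13] about non-decomposable graphs.

**Corollary 1.** *If $G$ is not a clique star, then for all output sizes, the cone of two-class mixtures has dimension $\min(2D,N)$.*

*Proof:* The slices obtained by fixing a universal source $v$ have unrelated parameters. Such a source therefore multiplies the dimension, $D$ and $N$ by the same factor $k_v$, and we may remove it. The remaining graph is admissible, so Theorem 1(b) applies unless it is the binary four-cycle. That model contains the binary four-vertex path, whose two-class mixtures have dimension $16=N$ by Theorem 1(b). $\square$

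*Finite Samples.* Under Theorem 1(a) or Theorem 2, for almost every $P$, the sum map has injective differential at $P$, and its fiber consists of the permutations of $P$. On any compact parameter set containing $P$, the parameter error up to relabeling is then at most a constant times the error in the observed law. A minimum distance estimator on that set thus converges at rate $n^{-1/2}$ in the number $n$ of unlabeled points. The constant depends on $P$ and on the set.

## 5 Conclusion

Apart from two explicit families, every dependency graph is identifiable for a number of classes within a constant factor of the parameter count. The results concern generic parameters, and they do not provide an efficient estimator. Other open problems are to find the best $\gamma$ and to decide global uniqueness in all the two-class cases covered only by Theorem 1(b).

---

## A Problem Setup & Proof Approach

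In Appendix A we reduce identifiability to two linear conditions, and show that they pass from small models to large ones. In Appendix B we verify them.

### A.1 Notation

From now on, functions are complex valued. A set of sources also stands for the subgraph it induces.

| Symbol | Used for |
|---|---|
| $\mathcal F(W)$ | All functions of the outputs of the sources in $W$ |
| $L(W)$ | The span of the clique functions on $W$ |
| $\rho(W)$ | The density $\dim L(W)/\dim\mathcal F(W)$ |
| $\mathbb T(G)$ | $\exp L(G)$, the products of nowhere-zero clique functions |
| $\mathcal T(P)$ | $\sum_yP_yL$, with pointwise products |
| $\mathcal C_y(P)$ | The contact space $\{f\in L:P_yfL\subseteq\mathcal T(P)\}$ |

The set $\mathbb T=\mathbb T(G)$ is an algebraic torus of dimension $D$, with tangent space $QL$ at $Q$. *Generic* means "on a nonempty Zariski open set". A generic property of $P\in\mathbb T^r$ holds for almost every positive $P$, because a nonzero entire function vanishes on a null set of real points.

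We call the model **$r$-free** if the sum $\mathcal T(P)$ is direct for generic $P$. This says that the sum map has generically injective differential, which is equivalent to local identifiability. We call it **$r$-rigid** if, in addition, every $\mathcal C_y(P)$ is generically the space of constants.

Directness is an open condition. Where it holds, $\mathcal C_y(P)$ is the kernel of a linear map that depends algebraically on $P$, and it always contains the constants. So one tuple suffices to certify freeness. By symmetry among the classes, one tuple with a direct sum and one trivial contact space certifies rigidity.

We use three elementary facts.

- **(F1)** If $V=K\sqcup W$, then $L(G)\subseteq L(K)\otimes L(W)$. Also, the product of a member of $\mathbb T(K)$ and a member of $\mathbb T(W)$ lies in $\mathbb T(G)$.
- **(F2)** Call two adjacent sources *twins* if they have the same other neighbors. Merging twins into one source, with the product output set, does not change $L$.
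- **(F3)** If $f\cdot1[x_u=i]\in L$ for every $i$, then $f$ does not depend on any non-neighbor $v\ne u$ of $u$. This holds because members of $L$ have zero mixed differences in $(x_u,x_v)$. In particular, if no source is universal, then $fL\subseteq L$ forces $f$ to be constant.

### A.2 From Rigidity to Uniqueness

**Lemma 1.** *An $r$-rigid model is strongly identifiable.*

*Proof:* Rigidity gives $rD<N$, since otherwise $\mathcal T(P)$ would be the whole space and $\mathcal C_y(P)$ would be $L$.

There are finitely many lists of graphs $(G_j)$ of size at most $rD$, so we may fix one. No $G_j$ is complete, because $rD<N$. Let $\Sigma$ and $\Sigma'$ be the Zariski closures of the images of the sum maps on $\mathbb T^r$ and on $\prod_j\mathbb T(G_j)$. Both are irreducible, and
$$\dim\Sigma'\le\sum_jD(G_j)\le rD=\dim\Sigma.$$
If $\Sigma\not\subseteq\Sigma'$, a generic $P$ has no explanation with these graphs. So suppose $\Sigma\subseteq\Sigma'$. Then $\Sigma=\Sigma'$, and both sum maps have generically injective differential.

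For generic $P$, the point $\sum_yP_y$ is a smooth point of $\Sigma$. It also avoids the image of the locus where the second differential is not injective, since that image has smaller dimension. Let $Q$ be any tuple with the same sum. Both maps are local biholomorphisms onto $\Sigma$, at $P$ and $Q$ respectively. Hence nearby tuples correspond holomorphically, and corresponding tuples satisfy
$$\sum_yP_y=\sum_jQ_j,\qquad\mathcal T(P)=\sum_jQ_jL(G_j).\tag{2}$$

**Rescaling one component.** Replace $Q_j$ by $(1+\epsilon)Q_j$. By (2), the space $\mathcal T(P)$ does not change. Write $\dot P_y=P_yf_y$ with $f_y\in L$. Differentiating $P_yg\in\mathcal T(P)$, for $g\in L$, shows that $f_y\in\mathcal C_y(P)$. So $f_y$ is a constant $c_{jy}$, and
$$Q_j=\sum_yc_{jy}P_y.\tag{3}$$
This holds throughout a neighborhood, with holomorphic coefficients.

**Tilting one component.** Let $g$ be a nonconstant function of a single source, and replace $Q_j$ by $e^{\epsilon g}Q_j$. Then $\sum_y\dot P_y=Q_jg=\sum_yc_{jy}P_yg$. Directness gives $\dot P_y=c_{jy}P_yg$. For $i\ne j$, differentiating (3) for $Q_i$ gives
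$$0=\sum_yP_y\,(\dot c_{iy}+c_{iy}c_{jy}g).$$
By directness again, and because $g$ is nonconstant, $c_{iy}c_{jy}=0$. Also $\sum_jc_{jy}=1$, by (2). So the $Q_j$ are the sums of the $P_y$ over the blocks of a partition of the classes.

**Final step.** Each $G_j$ has a non-edge, so some $2\times2$ slice of $Q_j$ has rank one. A sum of two or more generic members of $\mathbb T$ has no such slice, as one sees by specializing to product functions. Thus all blocks are singletons. A generic member of $\mathbb T(G)$ lies in $\mathbb T(G_j)$ only if $G\subseteq G_j$. The bound on the size then gives $G_j=G$. $\square$

### A.3 Passing to Larger Models

A *section* of a model is an induced subgraph, with output sizes that may be reduced but remain at least two.

**Lemma 2.** *If some section is $r$-free, so is the model. If some section is $r$-rigid and $G$ has no universal source, the model is $r$-rigid.*

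*Proof:* Form a *box* by fixing the outputs of the sources outside the section and choosing output subsets of the required sizes for those inside. The boxes cover the table. Restriction to a box maps $L$ and $\mathbb T$ onto their counterparts for the section. So a generic tuple is generic on every box.

If $\sum_yP_yh_y=0$ with $h_y\in L$, then each $h_y$ vanishes on every box. This proves freeness.

Now let $f\in\mathcal C_1(P)$. Its restriction to a box lies in the contact space of that box, so it is constant there. Given $g\in L$, write $P_1fg=\sum_yP_yh_y$ with $h_y\in L$. On each box, $fg$ is a constant multiple of $g$. Directness on the box gives $h_y=0$ there for $y\ne1$. Hence $fg=h_1\in L$, and (F3) shows that $f$ is constant. $\square$

## B Theoretical Results

In Section B.1 we treat the small graphs, and in Section B.2 we prove Theorem 1. In Section B.3 we build the core and the splitting procedure, and in Section B.4 we prove Theorem 2.

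### B.1 Four Small Graphs

**Lemma 3.** *Let $k\ge r\ge2$, $k_a=r$ and $k_c=k_d=k$. The following models are $r$-free:*

1. *three pairwise non-adjacent sources $a,c,d$;*
2. *the path $a-c-b-d$, with $k_b\in\{2,3\}$;*
3. *the cycle $a-c-b-d-a$, with $k_b=3$.*

*They are $r$-rigid if $k\ge3$, provided that $k_b=3$ in case 2. Moreover:*

4. *six binary sources whose inverse graph is a perfect matching form a $2$-free model.*

*Proof:* In every case there is a source $a$ with $r$ outputs. Index both its outputs and the classes by $\mathbb Z_r$, and let $\chi_y(x_a)$ be the characters of $\mathbb Z_r$. Put $M=L(G-a)$, and let $A\subseteq M$ be the span of the clique functions on the neighbors of $a$. Then
$$L=M\oplus\bigoplus_{j\ne0}\chi_jA.$$
Take $P_y=\chi_yB_y$ with $B_y\in\mathbb T(G-a)$. Sorting by characters gives
$$\mathcal T(P)=\bigoplus_z\chi_zS_z,\qquad S_z=B_zM+\sum_{y\ne z}B_yA.\tag{4}$$
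For freeness, it suffices that each sum $S_z$ be direct for generic $B$. We can check this for each $z$ separately, at a single choice of $B$. We always take $B_z=1$.

**Freeness in cases 1–3.** A *slice* is a function of $(x_c,x_d)$ obtained by fixing $x_b$. In case 1 there is just one slice. Let $\Lambda=\{f(x_c)+g(x_d)\}$. Then $M$ consists of the functions all of whose slices lie in $\Lambda$.

Write $[u]$ for the class of $u\in\mathbb C^k$ modulo constants. The linear map on slices that sends $u(x_c)v(x_d)$ to $[u]\otimes[v]$ has kernel $\Lambda$. For $y\ne z$, choose distinct nontrivial characters $u_y$ of $\mathbb Z_k$. The $[u_y]$ are linearly independent. Define $B_y$ as follows.

| Case | $A$ | Slices of $B_y$ before the last | Last slice |
|---|---|---|---|
| 1 | constants | none | $u_y(x_c)u_y(x_d)$ |
| 2 | functions of $x_c$ | all equal to $u_y(x_d)$ | $u_y(x_c)u_y(x_d)$ |
| 3 | $\Lambda$ | $u_y(x_d)$, then $u_y(x_c)$ | $u_y(x_c)u_y(x_d)$ |

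Suppose that $f_y\in A$, and that every slice of $\sum_{y\ne z}B_yf_y$ before the last lies in $\Lambda$. Write $f_y=p_y(x_c)+q_y(x_d)$. A slice of type $u_y(x_d)$ gives $\sum_y[p_y]\otimes[u_y]=0$, so every $p_y$ is constant. A slice of type $u_y(x_c)$ does the same for the $q_y$. In all three cases, therefore, the $f_y$ are constants, and the last slice has image
$$\sum_{y\ne z}f_y\,[u_y]\otimes[u_y].\tag{5}$$
This vanishes only if all the $f_y$ do. So $S_z$ is direct.

**Rigidity in cases 1–3.** Let $k\ge3$. A nontrivial character takes each of its values equally often, so it is not constant on the complement of a point. Thus no $[u_y]$ is proportional to the class of a point indicator. If (5) has rank one, exactly one of its coefficients is nonzero. We conclude:

> $(\ast)$ Suppose a member of $S_z$ has all slices before the last in $\Lambda$, and its last slice is supported on one row or one column. Then it is constant along that row or column.

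Let $e$ be the indicator of a slice, and let $y\ne z$. We claim that for generic $B$:

- (i) if $f\in\Lambda$ and $B_zef\Lambda\subseteq S_z$, then $f$ is constant;
- (ii) if $f\in A$ and $B_yef\Lambda\subseteq S_z$, then $f=0$;
- (iii) if $\phi$ is a function of $x_b$ and $B_y\phi A\subseteq S_z$, then $\phi$ is constant.

Each statement says that a kernel contains only the vectors it must contain. It is therefore an open condition wherever $S_z$ is direct. By symmetry, we may take $e$ to indicate the last slice and use the $B$ in the table.

For (i), multiply by row and column indicators and apply $(\ast)$.

For (ii), the same argument shows that $u_y(x_c)u_y(x_d)f$ is constant. No nonzero multiple of $u_y(x_c)^{-1}u_y(x_d)^{-1}$ lies in $\Lambda$, so $f=0$.

Statement (iii) is vacuous in case 1. In cases 2 and 3, consider
$$F=B_y\,(\phi-\phi(1))\,1[x_c=i]\in S_z,$$
whose first slice is zero.

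In case 3, the second slice of $F$ depends only on $x_c$, so $(\ast)$ gives $\phi(3)=\phi(1)$. Exchanging $c$ with $d$, and the first slice with the second, gives $\phi(3)=\phi(2)$.

In case 2, write $F$ as a member of $M$ plus $\sum_{w\ne z}B_wf_w$. The first slice forces all the $f_w$ to be constant. So the second slice of $F$ lies in $\Lambda$, which gives $\phi(2)=\phi(1)$. Then $(\ast)$ gives $\phi(3)=\phi(1)$. This proves the claim.

Now take $B$ generic, and let $f=f_0+\sum_{j\ne0}\chi_jf_j\in\mathcal C_0(P)$, where $f_0\in M$ and $f_j\in A$. Multiplying by $e\Lambda\subseteq L$ and using (4), we get $B_0ef_j\Lambda\subseteq S_j$ for every $j$. By (ii), $f_j=0$ for $j\ne0$. By (i), every slice of $f_0$ is constant, so $f=\phi(x_b)$. Multiplying by $\chi_1A\subseteq L$ gives $B_0\phi A\subseteq S_1$. By (iii), $f$ is constant.

**Case 4.** Let the non-edges be $ab$, $cd$ and $vw$, and give $c,d,v,w$ the outputs $\pm1$. Then $A$ is spanned by the multilinear monomials in these four variables that are divisible by neither $x_cx_d$ nor $x_vx_w$. The space $M$ consists of the functions whose restrictions to both values of $x_b$ lie in $A$.

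For the one class $y\ne z$, let the two restrictions of $B_y$ be $x_cx_v$ and $x_d(2+x_cx_w)$. Suppose that $f\in A$ and $B_yf\in M$. Since $x_cx_vf\in A$, the function $f$ depends only on $x_c$ and $x_v$. Since $x_d(2+x_cx_w)f\in A$, the function $(2+x_cx_w)f$ does not depend on $x_c$. Taking $x_w=\pm1$ gives
$$3f(1,x_v)=f(-1,x_v),\qquad f(1,x_v)=3f(-1,x_v).$$
So $f=0$, and $S_z$ is direct. $\square$

### B.2 Proof of Theorem 1

A connected graph with no triangle and no induced four-vertex path is complete bipartite. Indeed, it has no induced odd cycle, so it is bipartite. A shortest path between non-adjacent vertices on opposite sides would contain an induced four-vertex path.

Hence, if $G$ is admissible, one of the following holds:

- **(A)** $G_{\rm inv}$ contains a triangle or an induced four-vertex path;
- **(B)** $G_{\rm inv}$ has at least two components, each complete bipartite with at least one edge.

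The four-vertex path is its own complement. So (A) gives an induced subgraph of $G$ of type 1 or 2 in Lemma 3. In (B), two edges from different components give one of type 3.

**Part (a).** Necessity is Proposition 1. For sufficiency, Lemma 3 with $k=\max(r,3)$ gives an $r$-rigid section. Now apply Lemmas 2 and 1.

**Part (b).** Necessity again follows from Proposition 1, since the binary four-cycle has $2D=18>16=N$. For sufficiency, Lemma 2 reduces the problem to finding an $r$-free section.

In case (A), use Lemma 3 with $k=r$ and, for the path, $k_b=2$.

In case (B), suppose first that some source has at least three outputs. Use it as $b$ in a cycle of type 3.

Otherwise all sources are binary and $r=2$. If a component of $G_{\rm inv}$ has at least three vertices, it contains a vertex $a$ with two neighbors $b,b'$. These are twins in $G$. By (F2) we may merge them into a source with four outputs, and use type 3 again.

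In the remaining case, $G_{\rm inv}$ is a perfect matching. With two edges, $G$ is the excluded four-cycle. With three or more, use type 4. $\square$

### B.3 Separating Many Classes

We first construct the core.

**Lemma 4.** *Let $G$ be an admissible graph of binary sources, and suppose that $G_{\rm inv}$ has a matching with 54 edges. Then some induced subgraph with at most 102 vertices is $1027$-free.*

*Proof:* We start with a $2$-free set $K$ of at most six sources. In case (A) of Section B.2, take the triangle or the path. In case (B), take the endpoints of three edges of a maximum matching of $G_{\rm inv}$, not all in the same component. Theorem 1(b) applies in both cases. At least 48 edges of the given matching avoid $K$. Divide 48 of them into 16 triples.

Let $H$ be the six endpoints of one triple. We claim that there are $R_0,R_1,R_2\in\mathbb T(H)$ and a basis of $\mathcal F(H)$ such that each $R_iL(H)$ is spanned by basis vectors, and no basis vector belongs to all three spaces.

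If $H$ is admissible, it is $2$-free by Theorem 1(b). Choose $R_0,R_1$ with $R_0L(H)\cap R_1L(H)=0$, and put $R_2=R_1$.

Otherwise $H$ consists of two disjoint cliques of size three. By (F2), we regard these as two non-adjacent sources with outputs in $\mathbb Z_8$. Use the character basis, and put $R_i=\chi_i\otimes\chi_i$. Then $R_iL(H)$ is spanned by the $\chi_j\otimes\chi_l$ with $j=i$ or $l=i$. This proves the claim.

Suppose now that $K$ is $s$-free and disjoint from $H$. Divide $\lfloor3s/2\rfloor$ classes into three groups, of sizes $\lfloor s/2\rfloor$, $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$. Give a class $y$ in group $i$ the point $Q_y\otimes R_i$, with $Q_y\in\mathbb T(K)$ generic.

Consider a linear relation among the spaces $Q_yL(K)\otimes R_iL(H)$. Its coefficient at a basis vector of $\mathcal F(H)$ involves at most two groups, hence at most $s$ classes. So the relation is trivial. By (F1), $K\cup H$ is $\lfloor3s/2\rfloor$-free.

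Sixteen steps take $s$ from $2$ to $1066$, and use at most $6+96$ sources. $\square$

Next we choose the order in which to process the other sources. By (1), the density $\rho$ can only decrease when sources are added.

**Lemma 5.** *For every set $W$ of sources there is a chain $\emptyset=W_0\subset W_1\subset\dots\subset W_q\subseteq W$, growing by one source at a time, such that*
$$\rho(W_q)\le2\rho(W)\qquad\text{and}\qquad\sum_{i<q}\rho(W_i)\le1024.$$

*Proof:* Put $\epsilon_j=2(3/4)^j$. For each $j\ge1$ we construct $S_j\subseteq W$ with
$$|S_j|\le2j(j+1),\qquad\rho(S_j)\le\rho(W)+\epsilon_j.$$
We work in the inverse graph on $W$. The random set $X$ of (1) contains each source with probability at least $1/2$.

If there are $j$ disjoint edges, let $S_j$ consist of their endpoints. Then $\rho(S_j)\le(3/4)^j$.

Otherwise there is a vertex cover $C$ with fewer than $2j$ vertices. Let $S_j$ consist of $C$ together with $j$ neighbors of each $u\in C$, or all its neighbors if it has fewer. Suppose that $X\cap W$ contains an edge but $X\cap S_j$ does not. Then some $u\in C\cap X$ has $j$ selected neighbors, all of them outside $X$. This has probability at most $2j\,2^{-j}\le\epsilon_j$.

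Let $J$ be the least index with $\epsilon_J\le\rho(W)$. List the sources of $S_1,\dots,S_J$ in turn, omitting repetitions, and let the $W_i$ be the initial segments. Then $\rho(W_q)\le2\rho(W)$.

While we list $S_j$, the current segment contains $S_{j-1}$, where $S_0=\emptyset$. Its density is therefore at most $\rho(W)+\epsilon_{j-1}\le2\epsilon_{j-1}$. Hence
$$\sum_{i<q}\rho(W_i)\le8\sum_{j\ge1}j(j+1)(3/4)^{j-1}=1024.\qquad\square$$

The next lemma passes from a bounded number of classes to a number given by the density. It also leaves one class entirely unconstrained on $W$, which we need for global uniqueness.

**Lemma 6.** *Let $\mathcal U_1,\dots,\mathcal U_s$ be subspaces of a finite-dimensional vector space, any 1027 or fewer of which have a direct sum. Let $W$ be a set of sources with $s\rho(W)\le1$. Then, for generic product functions $p_y=\prod_{v\in W}p_{y,v}(x_v)$, the sum*
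$$\mathcal U_1\otimes\mathcal F(W)\ +\ \sum_{y=2}^s\mathcal U_y\otimes p_yL(W)$$
*is direct.*

*Proof:* Take the chain from Lemma 5. Since $L(W)\subseteq L(W_q)\otimes\mathcal F(W\setminus W_q)$, it suffices to prove directness on $W_q$.

Let $\Delta$ be a downward closed family of cliques in $W_i$. Write $L(\Delta)$ for the span of the functions that depend on a member of $\Delta$, and put $\rho(\Delta)=\dim L(\Delta)/\dim\mathcal F(W_i)$. We allow the empty family, for which $L(\Delta)=0$.

We prove the following by induction on $i$. If families $\Delta_2,\dots,\Delta_s$ on $W_i$ satisfy
$$\sum_{y\ge2}\rho(\Delta_y)+\sum_{l<i}\rho(W_l)\le1026,\tag{6}$$
then $\mathcal U_1\otimes\mathcal F(W_i)+\sum_{y\ge2}\mathcal U_y\otimes p_yL(\Delta_y)$ is generically direct. For $i=q$ and the full clique families, (6) holds by Lemma 5. So this statement implies the lemma.

**Base case.** For $i=0$, each $\rho(\Delta_y)$ is $0$ or $1$. At most 1027 summands are nonzero, and the hypothesis applies.

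**Splitting.** Let $W_i=W_{i-1}\cup\{v\}$, and define
$$\Delta_y^+=\{C\in\Delta_y:v\notin C\},\qquad\Delta_y^-=\{C\setminus\{v\}:v\in C\in\Delta_y\}.$$
Then $\Delta_y^-\subseteq\Delta_y^+$. Assign to each $y\ge2$ an output $j(y)$ of the source $v$, and write $e_j=1[x_v=j]$. Let $p_y'$ be the product of the factors of $p_y$ on $W_{i-1}$. Whenever $p_{y,v}$ is nowhere zero,
$$p_yL(\Delta_y)=\big(p_{y,v}\otimes p_y'L(\Delta_y^+)\big)\ \oplus\bigoplus_{j\ne j(y)}\big(e_j\otimes p_y'L(\Delta_y^-)\big).$$
The right side has a basis that is polynomial in $p_{y,v}$. To prove that these basis vectors are generically independent, we may therefore specialize to $p_{y,v}=e_{j(y)}$.

The problem then separates into one problem on $W_{i-1}$ for each output $j$. In problem $j$, class $y$ has the family $\Delta_y^+$ if $j(y)=j$, and $\Delta_y^-$ otherwise. If each problem is generically direct, they are simultaneously direct for generic $p'$. So it remains to choose the $j(y)$ so that every problem satisfies (6).

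**Balancing.** Put $w_y=\rho(\Delta_y^+)-\rho(\Delta_y^-)$. Then
$$0\le w_y\le\rho(W_{i-1}),\qquad\rho(\Delta_y)=\rho(\Delta_y^-)+w_y/k_v.$$
Assign the classes one at a time, each to an output whose total weight is currently smallest. Every output ends with weight at most $\sum_yw_y/k_v+\rho(W_{i-1})$. The total density in problem $j$ is thus
$$\sum_y\rho(\Delta_y^-)+\sum_{y:\,j(y)=j}w_y\ \le\ \sum_y\rho(\Delta_y)+\rho(W_{i-1}).$$
This gives (6) at level $i-1$. $\square$

### B.4 Proof of Theorem 2

Let $\gamma=2^{-307}$, and suppose that $2\le r\le\gamma N/D$. We first locate a binary core, splitting large output sets if necessary. We then prove freeness for a constant multiple of $r$ classes. Finally, we use the surplus classes to prove rigidity.

**Finding the core.** Form an auxiliary graph by replacing each source $i$ with $\lfloor\log_2k_i\rfloor$ binary twins. This graph is admissible.

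Its inverse graph has a matching with 54 edges. Otherwise it would have a minimal vertex cover with at most 106 vertices. A minimal cover is a union of whole sets of twins, because if one twin is absent then all its neighbors are present, which makes the other twins redundant. We would obtain a vertex cover $C$ of $G_{\rm inv}$ with $\prod_{i\in C}k_i\le4^{106}$. By (1), this gives $D/N\ge\Pr(X\cap C=\emptyset)\ge2^{-212}$, a contradiction.

Lemma 4 now gives a $1027$-free set $K$ of at most 102 binary twins. Suppose that $j_i\ge1$ of them come from source $i$. Reduce its output size to
$$2^{j_i}\lfloor k_i/2^{j_i}\rfloor\ge k_i/2.$$
By (F2), we can then split it into $j_i$ binary twins and one further twin, which we omit if it has a single output.

The new model contains $K$ as an induced subgraph, and it has no universal source. Up to (F2), it is a section of the original model. By Lemmas 2 and 1, it suffices to prove that it is $r$-rigid. From now on, $L$ and $\mathbb T$ refer to the new model, and $W$ is the set of its sources outside $K$.

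**Freeness with a surplus.** Reducing the output sizes increases the density by a factor of at most $2^{102}$. Deleting $K$ increases it by at most the same factor. So $\rho(W)\le2^{204}D/N$.

Put $N_K=2^{|K|}$ and $s=(N_K+1)r$. Then $s\le2^{103}r$, so $s\rho(W)\le1$. Define
$$\mathcal E=L(K)\otimes L(W),\qquad\mathcal E^+=L(K)\otimes\mathcal F(W).$$
By (F1), $L\subseteq\mathcal E\subseteq\mathcal E^+$. Apply Lemma 6 to the spaces $\mathcal U_y=Q_yL(K)$, with $Q_y\in\mathbb T(K)$ generic. It shows that
$$P_1\mathcal E^++\sum_{y=2}^sP_y\mathcal E\quad\text{is direct}\tag{7}$$
at the points $P_y=Q_y\otimes p_y$. Hence (7) holds for generic $P\in\mathbb T^s$. In particular, the model is $r$-free.

**Localizing the contact space.** Take a generic $r$-tuple. For $f\in\mathcal C_1(P)$ and $g\in L$, there are unique $h_y(f,g)\in L$ with
$$P_1fg=\sum_{y=1}^rP_y\,h_y(f,g).\tag{8}$$
If $g$ depends on a single source in $W$, then $fg\in\mathcal E^+$, and (7) gives $fg=h_1(f,g)\in L$. By (F3), $f$ does not depend on any source that has a non-neighbor in $W$. So $f$ depends only on $(x_K,x_U)$, where $U$ is the set of universal sources of the subgraph induced by $W$.

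**Using the surplus.** Fix a value of $x_U$ and let $e$ be its indicator, taking $e=1$ if $U$ is empty. Then $e\mathcal E\subseteq\mathcal E$. Moreover, for generic tuples, all the functions $ef$ with $f\in\mathcal C_1(P)$ lie in the fixed space $e\,\mathcal F(K)$, which has dimension $N_K$.

Call an $r$-tuple *bad* if $e\,h_y(f,g)\ne0$ for some $f\in\mathcal C_1(P)$, some $g\in L$ and some $y\ne1$. On the open set where $\mathcal T(P)$ is direct and $\dim\mathcal C_1(P)$ is minimal, the contact spaces form an algebraic vector bundle, and the $h_y$ vary algebraically. Badness is therefore an open condition on this set. So either generic tuples are bad, or generic tuples are not.

Suppose that they are bad. In a generic $s$-tuple, choose $N_K+1$ disjoint blocks of $r-1$ classes, none containing class 1. Each block forms a bad $r$-tuple together with $P_1$. Let $f_i$ and $g_i$ witness this for block $i$.

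The $N_K+1$ functions $ef_i$ satisfy a nontrivial relation $\sum_ic_i\,ef_i=0$. Choose $i^*$ with $c_{i^*}\ne0$. Multiply the relation by $P_1g_{i^*}$, and expand the $i$th term by (8) within block $i$. This gives a linear relation among the spaces $P_y\mathcal E$. Since the blocks are disjoint, the relation has a nonzero component at some class of block $i^*$. This contradicts (7).

**Final step.** Thus generic tuples are not bad, for each of the finitely many values of $x_U$. So $h_y(f,g)=0$ for all $y\ne1$, and (8) gives $fL\subseteq L$. By (F3), $f$ is constant. The model is $r$-rigid, and the theorem follows. $\square$
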